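\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Free Energy of Bayesian Convolutional Neural Networks\\
by Comparison of Marginal Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagayasu and Watanabe bounded the Bayesian free energy of overparametrized Convolutional Neural Networks (CNNs) with and without skip connection. Their proof follows approximation errors from layer to layer and relies on a second paper for the fully connected part. In this paper we give a short self-contained proof with the same coefficients. A change of variables shows that adding filters, fully connected layers or skip blocks lowers the marginal likelihood by at most a constant factor, whatever the data are. The elementary bound $(d/2)\log n$ for a small network then gives the theorem. One case of the printed statement, in which the skip passes over a single layer and is added before the activation, must be excluded: we show by a counterexample that it is false.
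\end{abstract}
\begin{keywords}
Learning theory; Convolutional Neural Network; Skip Connection; Marginal Likelihood; Free Energy
\end{keywords}

\section{Introduction}

Convolutional Neural Networks (CNNs) are usually built with many more filters and layers than their task requires, especially since the introduction of skip connections \cite{He2016}. In Bayesian learning the price of this redundancy is measured by the free energy, whose increments give the generalization error.

For a regular model with $d$ parameters, the price is $(d/2)\log n$ at sample size $n$ \cite{Schwarz1978}. For analytic singular models, $d/2$ is replaced by the Real Log Canonical Threshold \cite{Watanabe2001,Watanabe2009}. ReLU networks are not analytic, but Nagayasu and Watanabe bounded their free energy directly, first for fully connected networks \cite{NW-DNN} and then for CNNs \cite{NW-CNN}. The first of these bounds has since been used in PAC-Bayes risk estimates \cite{Wang2026}. We know of no proof of the second other than that of its authors.

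There are familiar ways to place a small network inside a large one. Identity layers appear in Net2Net \cite{Chen2016}. Fukumizu et al.\ \cite{Fukumizu2019} showed that inactive ReLU units leave all their parameters free, and drew consequences for generalization. Buzaglo et al.\ \cite{Buzaglo2024} estimated the prior probability that a quantized network imitates a narrow teacher. We use identity layers and inactive units, as does \cite{NW-CNN}. We also take from \cite{NW-DNN} the cancellation of a nonnegative near-identity layer by its inverse, and from \cite{NW-CNN} the silencing of a block by negative parameters.

In this paper we apply these constructions to \emph{every} parameter of the small network in a bounded set, and not only to the true one. They then become exact changes of variables in the marginal likelihood. They do not depend on $n$, and they can be performed one after another with no error to control.

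Sections \ref{sec:cnn} and \ref{sec:bayes} fix the model and the Bayesian notation. Section \ref{sec:main} states the main theorem, and Section \ref{sec:example} gives the counterexample in the excluded case. Sections \ref{sec:discussion} and \ref{sec:conclusion} contain the discussion and the conclusion. The whole proof of the main theorem is in Appendix \ref{apd:main}. Appendix \ref{apd:example}, on which it does not depend, verifies the counterexample.

\section{Convolutional Neural Network}\label{sec:cnn}

The input $x$ lies in a bounded set $\cX\subset\RR^{L_1\times L_2\times H_1}$, and the label $y$ lies in $\{1,\dots,J\}$. Let $K_1,K_2\ge2$, let $\sigma$ be the entrywise ReLU, and let $\mathrm{Conv}$ be the $3\times3$ convolution with zero padding and stride one. Layer $k$ has $H_k$ filters or units. Starting from $f^{(1)}=x$, a network without skip connection computes
\begin{equation}\label{eq:conv}
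f^{(k)}=\sigma\bigl(\mathrm{Conv}(f^{(k-1)},w^{(k)})+b^{(k)}\bigr)\qquad(2\le k\le K_1),
\end{equation}
where $b^{(k)}\in\RR^{H_k}$ is added at every position. Such a layer has $(9H_{k-1}+1)H_k$ parameters. The vector $f^{(K_1+1)}$ is the average of $f^{(K_1)}$ over the positions, so $H_{K_1+1}=H_{K_1}$. The fully connected part is
\begin{align}
f^{(k)}&=\sigma(w^{(k)}f^{(k-1)}+b^{(k)}) &&(K_1+2\le k<K_1+K_2),\\
p(\cdot|x,\theta)&=\mathrm{softmax}(w^{(k)}f^{(k-1)}+b^{(k)}) &&(k=K_1+K_2).
\end{align}
Here $\theta\in\RR^d$ lists all weights and biases. The entries of the argument of the softmax are called logits. We write $|\cdot|$ for the maximum norm and $\one$ for a vector of ones.

A network with skip connection has $M\ge0$ blocks of $K_s$ layers, with
\begin{equation}\label{eq:blocks}
K_1=MK_s+2,\qquad H_{mK_s+2}=H_2\quad(1\le m\le M).
\end{equation}
At the end $k=mK_s+2$ of each block, \eqref{eq:conv} is replaced by one of the two forms
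\begin{align}
f^{(k)}&=\sigma\bigl(\mathrm{Conv}(f^{(k-1)},w^{(k)})+b^{(k)}+f^{(k-K_s)}\bigr)&&\text{(inner form)},\\
f^{(k)}&=\sigma\bigl(\mathrm{Conv}(f^{(k-1)},w^{(k)})+b^{(k)}\bigr)+f^{(k-K_s)}&&\text{(outer form)}.
\end{align}
Equation (9) of \cite{NW-CNN} defines the inner form. The proof of Lemma A.7 there uses that a block with negative weights and biases returns its input, which is a property of the outer form. We therefore treat both. In every case $f^{(k)}\ge0$ for $k\ge2$.

\section{Free energy in Bayesian Learning}\label{sec:bayes}

\subsection{Bayesian Learning}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent samples from $q(x)q(y|x)$, where $q(x)$ is concentrated on $\cX$. For a prior density $\varphi$, the marginal likelihood and the free energy are
\begin{equation}
Z_n=\int\prod_{i=1}^np(Y_i|X_i,\theta)\,\varphi(\theta)\,d\theta,\qquad F_n=-\log Z_n .
\end{equation}
The entropy and the Kullback--Leibler divergence are
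\begin{equation}
S=-\EE[\log q(Y_1|X_1)],\qquad K(\theta)=\EE\Bigl[\log\frac{q(Y_1|X_1)}{p(Y_1|X_1,\theta)}\Bigr].
\end{equation}
The generalization error $G_n$ is the divergence from $q(\cdot|x)$ to the posterior predictive distribution, averaged over $q(x)$.

\subsection{Asymptotic property of Free energy and Generalization error}

The predictive probability of $Y_{n+1}$ is $Z_{n+1}/Z_n$, so
\begin{equation}
\sum_{i=0}^{n-1}\EE[G_i]=\EE[F_n]-nS .
\end{equation}
A bound $\EE[F_n]\le nS+\lambda\log n+C$ thus gives $\liminf n\EE[G_n]\le\lambda$. If $\EE[G_n]$ has an asymptotic expansion, in the sense that $n\EE[G_n]$ has a limit, then
\begin{equation}\label{eq:gen}
\EE[G_n]\le\frac{\lambda}{n}+o\Bigl(\frac1n\Bigr).
\end{equation}

\section{Main Theorem}\label{sec:main}

Let $\cN$ be the learning network, and let $q(y|x)$ be given by a network $\cN^*$ with parameter $\theta^*\in\RR^{d^*}$. Stars mark the sizes of $\cN^*$, and $H^*=H^*_{K_1^*}$. The two networks have the same inputs and labels, and satisfy
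\begin{equation}\label{eq:cond}
\begin{gathered}
K_1^*\le K_1,\qquad K_2^*\le K_2,\qquad H_k\ge H^*_{\min(k,K_1^*)}\quad(2\le k\le K_1),\\
H_{K_1+j}\ge H^*_{K_1^*+\min(j,r)}\quad(2\le j<K_2),
\end{gathered}
\end{equation}
where $r=K_2^*$ or $r=K_2^*-1$. The first choice is the condition of \cite{NW-CNN}, with the fully connected layers of each network counted from its pooling layer. The second is the condition of \cite{NW-DNN}. Either one suffices.

We assume that $\varphi\ge\varphi_0>0$ on a sufficiently large cube $|\theta|\le R_0$. The required $R_0$ depends only on $\cN$, $\cN^*$, $\theta^*$ and $\cX$. Gaussian priors and uniform priors on large cubes qualify. The proof in \cite{NW-CNN} likewise needs a positive lower bound for $\varphi$ on a set with sufficiently large biases.

\begin{theorem}[No Skip connection]\label{thm:noskip}
Let $\cN$ and $\cN^*$ have no skip connection and satisfy \eqref{eq:cond}. There is a constant $C$ such that, for all $n\ge1$,
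\begin{equation}\label{eq:main}
\EE[F_n]\le nS+\lambda_{CNN}\log n+C,
\end{equation}
where
\begin{equation}
\lambda_{CNN}=\frac12\Bigl(d^*+(K_1-K_1^*)(9H^*+1)H^*\Bigr).
\end{equation}
\end{theorem}

\begin{theorem}[Skip connection]\label{thm:skip}
Let $\cN$ and $\cN^*$ satisfy \eqref{eq:blocks} and \eqref{eq:cond} with the same $K_s$. Let both have the outer form with $K_s\ge1$, or both the inner form with $K_s\ge2$. Then \eqref{eq:main} holds with
\begin{equation}
\lambda_{CNN}=\frac{d^*}{2}.
\end{equation}
\end{theorem}

These are the bounds of Theorems 4.1 and 4.2 in \cite{NW-CNN}, and they are proved in Appendix \ref{apd:main}. The consequence \eqref{eq:gen} applies to both with $\lambda=\lambda_{CNN}$.

\section{Counterexample}\label{sec:example}

There remains the inner form with $K_s=1$. Here the skip merely adds the identity matrix to the central entry of the kernel. After a translation of $\theta$ the network has no skip connection, so the bound of Theorem \ref{thm:noskip} holds. The bound of Theorem \ref{thm:skip} can fail.

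Let $m\ge2$, $L_1=1$, $L_2=L=4m+1$ and $J=2$, and let all other widths be $1$. Take $K_1^*=K_2^*=K_2=3$ and $K_1=m+1$. Let $q(x)$ be uniform on $(0,1)^L$, and let
\begin{equation}
\log\frac{q(1|x)}{q(2|x)}=g^*(x)=\frac1L\sum_{l=1}^Lx_l .
\end{equation}
The network $\cN^*$ realizes $q$ when its convolutional and hidden fully connected layers act as the identity. It has $d^*=10+10+2+4=26$ parameters.

\begin{proposition}\label{prop:example}
In this setting, with the inner form and $K_s=1$ or with no skip connection, every bounded prior density of bounded support satisfies
\[
\EE[F_n]\ge nS+\frac m4\log n-C .
\]
\end{proposition}

For $m\ge53$ the coefficient exceeds $d^*/2=13$. The proof is in Appendix \ref{apd:example}.

\section{Discussion}\label{sec:discussion}

\subsection{Difference with or without Skip Connection}

A redundant component costs nothing at order $\log n$ if, for a whole box of its parameters, the rest of the network can undo its effect. Filters, fully connected layers and the blocks of Theorem \ref{thm:skip} have this property. A plain convolutional layer mixes neighboring positions, and Theorem \ref{thm:noskip} charges for it. Proposition \ref{prop:example} shows that a charge linear in the depth cannot be avoided in general. As in \cite{NW-CNN}, the constant $C$ depends on the learning network in all cases.

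\subsection{Comparison to the earlier proof}

The proof in \cite{NW-CNN} builds an $n$-dependent set of parameters of $\cN$, with every kernel divided into four blocks. It shows that all outputs on this set are within $O(n^{-1/2})$ of the true ones. This takes the norm estimates and inductions A.2--A.7 of that paper. For the fully connected layers it refers to \cite{NW-DNN}, where errors are carried through a product of matrices.

Here the larger network reproduces the smaller one exactly, so no error arises between them. Since the comparison is transitive, it is enough to insert one layer or one block. The only approximation is made in Lemma \ref{lem:basic}, which concerns a single network and uses no feature of its architecture beyond local Lipschitz continuity. The argument also gives more, because the comparison \eqref{eq:compare} holds for every sample, however its labels were generated.

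\section{Conclusion}\label{sec:conclusion}

The free energy bounds of Nagayasu and Watanabe follow from one fact: up to a constant factor, the marginal likelihood does not decrease when filters, fully connected layers or skip blocks are added. In both theorems $2\lambda_{CNN}$ is the number of parameters of the network from which these additions start. The exception is the one-layer block of inner form, which is an ordinary convolutional layer in other coordinates.

\appendix

\section{Proof of main theorem}\label{apd:main}

\subsection{Inequalities}

For any network $\cN$, put
\[
I_{\cN}(R)=\int_{|\theta|\le R}\prod_{i=1}^np_{\cN}(Y_i|X_i,\theta)\,d\theta .
\]
The first lemma is the classical bound by half the number of parameters (compare \cite[Theorem 7.2]{Watanabe2009}).

\begin{lemma}\label{lem:basic}
If a network $\cN^\circ$ realizes $q$ at $\theta^\circ\in\RR^{d^\circ}$, then
\[
\EE\bigl[-\log I_{\cN^\circ}(|\theta^\circ|+1)\bigr]\le nS+\frac{d^\circ}2\log n+C .
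\]
\end{lemma}

\begin{proof}
Let $Q=\theta^\circ+[0,n^{-1/2}]^{d^\circ}$. The logits are built from $(\theta,x)$ by sums, products and ReLUs, so they are Lipschitz on bounded sets. Their change $h$ from $\theta^\circ$ to $\theta\in Q$ therefore satisfies $|h|^2\le C/n$ on $\cX$. Put $\psi(t)=\log\sum_yq(y|x)e^{th_y}$. The divergence at $x$ equals $\psi(1)-\psi(0)-\psi'(0)$, and $\psi''\le|h|^2$ because $\psi''$ is a variance of $h_y$. Hence $K\le C/n$ on $Q$. Restricting the integral to $Q$ and using Jensen's inequality, we bound the left side by
\[
-\log\mathrm{Vol}(Q)+\frac1{\mathrm{Vol}(Q)}\int_Qn\bigl(S+K(\theta)\bigr)\,d\theta\le\frac{d^\circ}2\log n+nS+C.\qedhere
\]
\end{proof}

\noindent{\bf Definition}. We write $\cN\preceq\cN'$ if for every $R>0$ there are $R',c>0$ such that $I_{\cN'}(R')\ge c\,I_{\cN}(R)$ for all $n$ and all samples with inputs in $\cX$. This relation is reflexive and transitive.

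\begin{lemma}\label{lem:change}
Split the parameter of $\cN'$ as $(u,v)$, where $u$ has the dimension of the parameter of $\cN$. Suppose that for every $R$ there are a compact box $V$ of positive volume and invertible affine maps $T_v$, continuous in $v\in V$, such that
\[
p_{\cN'}(\cdot|x,T_v\theta,v)=p_{\cN}(\cdot|x,\theta)\qquad(|\theta|\le R,\ v\in V,\ x\in\cX).
\]
Then $\cN\preceq\cN'$.
\end{lemma}

\begin{proof}
The points $(T_v\theta,v)$ form a compact set, which lies in a cube of some radius $R'$. Integrating over this set alone and substituting $u=T_v\theta$ gives
\[
I_{\cN'}(R')\ge\Bigl(\int_V|\det T_v|\,dv\Bigr)I_{\cN}(R).\qedhere
\]
\end{proof}

\subsection{Redundant parameters}

In each use of Lemma \ref{lem:change} we fix $R$, and $T_v$ leaves unchanged all parameters that are not mentioned. All layer outputs of $\cN$ are bounded for $|\theta|\le R$ and $x\in\cX$.

\begin{lemma}\label{lem:width}
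If $\cN'$ is obtained from $\cN$ by widening hidden layers, keeping \eqref{eq:blocks} when there are skip connections, then $\cN\preceq\cN'$.
\end{lemma}

\begin{proof}
Let $B$ bound the sum of the absolute values of the entries of any layer of $\cN$, including the input. Let $v$ consist of the new weights, taken in $[-1,1]$, and the new biases, taken in $[-B-1,-B]$. Let $T_v$ be the identity. Suppose that, before some layer, new units output $0$ and old units are unchanged. Skips and pooling join new channels only to new channels. So in that layer a new unit has preactivation at most $B-B=0$ and outputs $0$, and an old unit is unchanged. By induction the logits are unchanged.
\end{proof}

\begin{lemma}\label{lem:dense}
Let the logits of $\cN$ be $wz+b$, where $z\in\RR^H$ is the output of the preceding layer. If $\cN'$ is obtained by inserting a fully connected layer of width $H$ or $J$ just before the output layer, then $\cN\preceq\cN'$.
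\end{lemma}

\begin{proof}
Let $v=(A,a)$ be a square matrix and a vector of the inserted width, with the entries of $A-I$ and $a$ in $[0,\delta]$. Choose $\delta>0$ so small that $A$ is invertible and $A^{-1}\one\ge\frac12\one$.

For width $H$, give $(A,a)$ to the inserted layer and
\[
T_v(w,b)=(wA^{-1},\ b-wA^{-1}a)
\]
to the output layer. Since $z\ge0$, the inserted layer outputs $Az+a$, and the logits are $wz+b$.

For width $J$, give $(A,a)$ to the output layer and
\[
T_v(w,b)=\bigl(A^{-1}w,\ A^{-1}(b-a+t\one)\bigr)
\]
to the inserted layer. Its preactivation is $A^{-1}(wz+b-a)+tA^{-1}\one$. The first term is bounded, so a large constant $t$ makes the sum nonnegative. The logits are then $wz+b+t\one$, which have the same softmax as $wz+b$.
\end{proof}

\subsection{No Skip Connection Case}

\begin{proof}[Proof of Theorem \ref{thm:noskip}]
Let $\cN^\circ$ be $\cN^*$ with $K_1-K_1^*$ further convolutional layers of $H^*$ filters before the pooling. It has $d^\circ=2\lambda_{CNN}$ parameters. Identity kernels and zero biases in these layers preserve nonnegative inputs, so $\cN^\circ$ realizes $q$ at some $\theta^\circ$.

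By \eqref{eq:cond}, the learning network $\cN$ is obtained from $\cN^\circ$ by inserting $K_2-K_2^*$ fully connected layers of width $H^*_{K_1^*+r}$ before the output and then widening. Lemmas \ref{lem:dense} and \ref{lem:width} give $\cN^\circ\preceq\cN$. Let $R_0$ and $c$ be the constants that this relation assigns to $R=|\theta^\circ|+1$. Then
\begin{equation}\label{eq:compare}
Z_n\ge\varphi_0\,I_{\cN}(R_0)\ge\varphi_0\,c\,I_{\cN^\circ}(|\theta^\circ|+1),
\end{equation}
and Lemma \ref{lem:basic} gives \eqref{eq:main}.
\end{proof}

\subsection{Skip Connection Case}

\begin{lemma}\label{lem:block}
Let $\cN$ have the outer form, or the inner form with $K_s\ge2$. If $\cN'$ is obtained by adding, before the pooling, one block whose layers have $H_2$ filters, then $\cN\preceq\cN'$.
\end{lemma}

\begin{proof}
Let $v$ be the parameters of the block and $f\ge0$ its input. In the outer form, take all of them in $[-1,0]$. Every ReLU in the block outputs $0$, so the block returns $f$. We take $T_v$ to be the identity.

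In the inner form, do the same except that the last bias $\beta$ has entries in $[0,1]$. The first $K_s-1\ge1$ layers output $0$, so the block returns $\sigma(\beta+f)=f+\beta$. The pooled vector is shifted by $\beta$, and $T_v(w,b)=(w,b-w\beta)$ in the layer after the pooling cancels this shift. In both forms Lemma \ref{lem:change} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:skip}]
By \eqref{eq:blocks} and \eqref{eq:cond}, the learning network $\cN$ is obtained from $\cN^*$ by adding $M-M^*$ blocks, inserting fully connected layers as above, and widening. Lemmas \ref{lem:block}, \ref{lem:dense} and \ref{lem:width} give $\cN^*\preceq\cN$. Thus \eqref{eq:compare} holds with $\cN^\circ=\cN^*$ and $\theta^\circ=\theta^*$, and Lemma \ref{lem:basic} gives \eqref{eq:main}.
\end{proof}

\section{Proof of the counterexample}\label{apd:example}

We prove Proposition \ref{prop:example}. With the skips absorbed into the kernels, the learning network computes $h_0=x$ and
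\[
h_i=\sigma(P_ih_{i-1}+\beta_i\one)\quad(1\le i\le m),\qquad U=\one^{\top}h_m,
\]
where each $P_i$ is an $L\times L$ tridiagonal Toeplitz matrix. Its log odds are $g_\theta=\gamma\,\sigma(\alpha U/L+\beta)+\delta$ for scalars $\alpha,\beta,\gamma,\delta$. Let $\varepsilon(\theta)$ be the $L^2(q)$ norm of $g_\theta-g^*$. Let $\rho(\theta)$ be the Euclidean norm of the $2m$ off-diagonal coefficients of $P_1,\dots,P_m$. Fix a compact cube $W$ containing the support of $\varphi$.

\begin{lemma}\label{lem:exact}
If $\varepsilon(\theta)=0$, then each $P_i$ is a nonzero multiple of $I$, and all ReLU preactivations are positive on $(0,1)^L$.
\end{lemma}

\begin{proof}
The level sets of $g^*$ are null, so the last ReLU is active almost everywhere. By continuity $U=\kappa\one^{\top}x+\mathrm{const}$ with $\kappa\ne0$. Let $D_i(x)$ be the diagonal $0$--$1$ matrix marking the positive preactivations of layer $i$, and put
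\[
u(x)=D_1P_2^{\top}D_2\cdots P_m^{\top}D_m\one .
\]
Where $D_1,\dots,D_m$ take given values, $U$ is affine with coefficient vector $P_1^{\top}u$. Hence $P_1^{\top}u=\kappa\one$ almost everywhere. The mean $\bar u$ of $u(x)$ therefore satisfies
\[
a\bar u_{l-1}+b\bar u_l+c\bar u_{l+1}=\kappa\quad(1\le l\le L),\qquad\bar u_0=\bar u_{L+1}=0,
\]
where $a,b,c$ are the coefficients of $P_1^{\top}$.

For $l=2m,2m+1,2m+2$, the entry $u_l$ is one and the same function of the window $(x_{l-2m+1},\dots,x_{l+2m-1})$. These three entries thus have a common mean $t$, and $(a+b+c)t=\kappa$ shows $t\ne0$. If $a\ne0$, solving the recurrence to the left gives $\bar u_0=t$, a contradiction. So $a=0$, and in the same way $c=0$.

Now $b\ne0$ and $u=(\kappa/b)\one$, which forces $D_1=I$ almost everywhere. Thus $h_1=bx+\beta_1\one$ has independent entries, uniform on a common interval, and $U=(\kappa/b)\one^{\top}h_1+\mathrm{const}$. The argument can be repeated for $P_2,\dots,P_m$. Every preactivation is then a nonconstant affine function that is positive almost everywhere on the open cube, and so it is positive throughout.
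\end{proof}

\begin{lemma}\label{lem:rho}
There is a constant $C$ such that $\rho^2\le C\varepsilon$ on $W$.
\end{lemma}

\begin{proof}
By compactness and continuity it suffices to work near a parameter with $\varepsilon=0$. There, by Lemma \ref{lem:exact}, all units stay active on a fixed ball of inputs, and we can write $P_i^{\top}=s_iQ_i$ with $s_i$ bounded away from $0$ and
\[
(Q_iz)_l=z_l+a_i(z_{l-1}-z_l)+c_i(z_{l+1}-z_l),\qquad z_0=z_{L+1}=0 .
\]
The sum $\sum_i(a_i^2+c_i^2)$ is comparable to $\rho^2$. On the ball, $g_\theta$ is affine with gradient $s\xi/L$, where $s=\gamma\alpha\prod_is_i$ and $\xi=Q_1\cdots Q_m\one$. All norms on affine functions are equivalent, so $s\xi-\one=O(\varepsilon)$. The middle entry of $\xi$ is $1$. Hence $s-1=O(\varepsilon)$ and $\xi-\one=O(\varepsilon)$. Expanding the product gives
\[
\xi_1=1-\sum_ia_i+O(\rho^2),\qquad\xi_2=1-\sum_{i<j}a_ia_j+O(\rho^3).
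\]
Therefore $\sum_ia_i^2=(\sum_ia_i)^2-2\sum_{i<j}a_ia_j=O(\varepsilon+\rho^3)$. The entries $\xi_L$ and $\xi_{L-1}$ give the same bound for $\sum_ic_i^2$. Thus $\rho^2=O(\varepsilon+\rho^3)$, and the cubic term is absorbed on a small enough neighborhood.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Put $\Lambda(\theta)=\prod_ip(Y_i|X_i,\theta)/q(Y_i|X_i)$, so that $\EE[\Lambda(\theta)]=1$. The set $W_n=\{\theta\in W:\rho\le n^{-1/8}\}$ has prior mass $O(n^{-m/4})$. The log odds are bounded on $W$, so $\sum_y\sqrt{p(y|x,\theta)q(y|x)}\le1-c_1(g_\theta(x)-g^*(x))^2$ for some $c_1>0$. By Lemma \ref{lem:rho}, there is $c_2>0$ with
\[
\EE\bigl[\Lambda(\theta)^{1/2}\bigr]\le e^{-c_1n\varepsilon^2}\le e^{-c_2\sqrt n}\qquad(\theta\in W\setminus W_n).
\]
Choose a $1/n$-net $\{\theta_j\}\subset W\setminus W_n$ of this set with $O(n^d)$ points. Since $\log\Lambda$ is $O(n)$-Lipschitz on $W$, we have $\int_{W\setminus W_n}\Lambda\varphi\,d\theta\le C\sum_j\Lambda(\theta_j)$. The square root is subadditive and concave, so
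\[
\EE\Bigl[\Bigl(\int\Lambda\varphi\,d\theta\Bigr)^{1/2}\Bigr]\le\Bigl(\int_{W_n}\varphi\,d\theta\Bigr)^{1/2}+O\bigl(n^de^{-c_2\sqrt n}\bigr)=O(n^{-m/8}).
\]
Jensen's inequality now gives
\[
\EE[F_n]-nS=-2\,\EE\Bigl[\log\Bigl(\int\Lambda\varphi\,d\theta\Bigr)^{1/2}\Bigr]\ge\frac m4\log n-C.\qedhere
\]
\end{proof}

\end{document}
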